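# A Short Proof of Optimal Generalization Rates for Gradient Descent on Deep ReLU Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Lei, Guo and Ying (2025) proved that gradient descent on an $L$-layer ReLU network attains population risk $\widetilde O(L^6/(n\gamma^2))$ when the $n$ training examples are NTK separable with margin $\gamma$. We give a short, self-contained proof of their theorem. It rests on two observations. First, switching a fixed set of ReLU gates leaves the gates distributed as fair coins, so one union bound controls all activation patterns near initialization. Second, a constant error in the network output changes the logistic loss by only a constant factor, so generalization needs to be proved only for linear predictors. The argument also strengthens the theorem: the risk becomes $\widetilde O(1/(n\gamma^2))$, and the required width drops from $\widetilde\Omega(n^3dL^{16}/\gamma^8)$ to $\widetilde\Omega(L^{12}/\gamma^8)$, where $d$ is the input dimension.

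## 1 Introduction

Near its random initialization, a wide neural network resembles a linear model in the features of the neural tangent kernel (NTK) (Jacot et al., 2018). If these features separate the data with margin $\gamma$, one expects gradient descent (GD) to achieve the rate $1/(n\gamma^2)$ of linear classification. For two-layer ReLU networks, Ji and Telgarsky (2020) obtained the rate $1/(\gamma^2\sqrt n)$, and Lei et al. (2026) improved it to $1/(n\gamma^2)$. Taheri et al. (2025) treated deep smooth networks, at a cost exponential in the depth. Li et al. (2025, Theorem 3) obtained the fast rate for deep ReLU networks with polynomial dependence on the depth.

The proof of Li et al. passes through twenty-two lemmas, six of them quoted. It bounds several kinds of sparse random matrix products and expands each perturbed product into exponentially many such terms. It then estimates forward and backward perturbations separately and covers the input sphere. Finally, it inserts a Rademacher complexity bound for the network into a theorem of Srebro et al. (2010). This leads to the following question.

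*Can the same theorem be proved directly, from textbook concentration inequalities alone?*

We show that it can, with four lemmas, all proved in full. The simplifications are as follows.

1. **One union bound replaces the expansion of perturbed products.** A product with prescribed gates switched concentrates exactly as the unswitched product does (Remark 1). A single forward induction then shows that the gradient is almost constant near initialization.
2. **No complexity bound for the network is needed.** We compare its loss multiplicatively with the loss of its linearization, and prove the required bound for linear predictors directly. Neither Rademacher complexity nor a cover of the input space is used (Remark 2).
3. **The conclusion is stronger.** The factor $L^6$ leaves the risk bound, the factor $n^3d$ leaves the width, and the step size need not shrink with $L$ (Table 1).

| | Network | Width | Generalization error |
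|---|---|---|---|
| Ji and Telgarsky (2020) | Shallow ReLU | $\widetilde\Omega(1/\gamma^8)$ | $\widetilde O(1/(\gamma^2\sqrt n))$ |
| Lei et al. (2026) | Shallow ReLU | $\widetilde\Omega(1/\gamma^8)$ | $\widetilde O(1/(\gamma^2n))$ |
| Taheri et al. (2025) | Deep smooth | $\widetilde\Omega(1/\gamma^{6L+4})$ | $\widetilde O(e^{O(L)}/(\gamma^2n))$ |
| Li et al. (2025, Theorem 3) | Deep ReLU | $\widetilde\Omega(n^3dL^{16}/\gamma^8)$ | $\widetilde O(L^6/(\gamma^2n))$ |
| **This paper** | Deep ReLU | $\widetilde\Omega(L^{12}/\gamma^8)$ | $\widetilde O(1/(\gamma^2n))$ |

*Table 1: Guarantees for GD on NTK-separable data.*

## 2 Related Works

### 2.1 Optimization

The perturbation theory of deep ReLU networks goes back to Allen-Zhu et al. (2019) and Zou et al. (2020). It underlies the classification results of Chen et al. (2021) and Li et al. (2025), and the regression results of Zhou et al. (2026). We keep two devices of Allen-Zhu et al.: bounding an operator norm block by block, and counting switched gates by thresholding the preactivations. Our descent argument is the reference-model argument of Ji and Telgarsky (2020), Chen et al. (2021) and Li et al. (2025).

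The sign symmetry that turns ReLU gates into independent coins appears in Hanin and Nica (2020). Changes of activation patterns as the *input* varies were controlled by Buchanan et al. (2021), and Nguyen et al. (2021) took a union bound over such patterns. Here the symmetry is applied after switching gates, and the union bound runs over the sets of switched gates.

### 2.2 Generalization

Ji et al. (2021) used the multiplicative stability of the logistic loss to compare shallow networks with their linearizations, and we borrow this idea. Our bound for linear predictors is a PAC-Bayesian argument. It uses Gaussian perturbations as in Langford and Shawe-Taylor (2002) and McAllester (2003), and the exponential moment of Catoni (2007). Nakakita (2024) gives a different PAC-Bayesian analysis of logistic regression. To obtain a fast rate for this unbounded loss, we compare it with a sum of bounded losses smoothed at increasing scales.

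## 3 Preliminaries

**Notation.** We write $[m]=\{1,\dots,m\}$. The relation $a\lesssim b$ means $a\le Cb$ for an absolute constant $C$, and $\widetilde O,\widetilde\Omega$ suppress logarithmic factors. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the operator norm of a matrix. Tuples of matrices carry the Frobenius inner product and norm $\|\cdot\|_F$.

Let $\sigma(t)=\max\{t,0\}$. The parameters are $W=(W^1,\dots,W^L)$, with $W^1\in\mathbb R^{m\times d}$ and $W^l\in\mathbb R^{m\times m}$ for $l\ge2$. On an input $x$, the network computes
$$
h^0=x,\qquad z^l=\sqrt{2/m}\;W^lh^{l-1},\qquad h^l=\sigma(z^l),\qquad f_W(x)=a^\top h^L .
$$
The *gates* of layer $l$ are the diagonal entries of $\Sigma^l=\operatorname{diag}(\mathbb I\{z^l_r\ge0\})$. Gradients are taken with respect to $W$ and computed by the chain rule with $\sigma'(0)=1$.

The sample $S=\{(x_i,y_i)\}_{i=1}^n$ consists of $n\ge2$ independent copies of a pair $(x,y)$ with $y\in\{\pm1\}$. For the logistic loss $\ell(p)=\log(1+e^{-p})$, put
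$$
\mathcal L_S(W)=\frac1n\sum_{i=1}^n\ell(y_if_W(x_i)),\qquad \mathcal L(W)=\mathbb E_{x,y}\,\ell(yf_W(x)).
$$
The following two assumptions are those of Li et al. (2025), and are in force throughout.

**Assumption 1 (Symmetric initialization).** The width $m$ is even. The output weights are fixed, with $a_{r+m/2}=-a_r\in\{\pm1\}$ for $r\le m/2$. Row $r+m/2$ of $W^L(0)$ is a copy of row $r$. Apart from this duplication, the entries of $W(0)$ are independent standard Gaussians, independent of $S$.

**Assumption 2.** Every input satisfies $\|x\|=1$.

**Definition 1 (Gradient Descent).** Given a step size $\eta>0$, the iterates are $W(t+1)=W(t)-\eta\nabla\mathcal L_S(W(t))$ for $0\le t<T$.

Write $\phi(x)=\nabla f_{W(0)}(x)$ for the NTK feature. Fix $\delta\in(0,1)$ and a radius $R\ge1$. We work in the ball $\mathcal B=\{W:\|W-W(0)\|_F\le R\}$ under the width condition
$$
m\ge C_0L^{12}R^8(\log m)^4\log(n/\delta), \tag{1}
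$$
where $C_0$ is a sufficiently large absolute constant.

**Error decomposition.** The logistic loss satisfies
$$
\ell(p)\le e^{|p-q|}\ell(q),\qquad \ell'(p)^2\le\ell(p)/2. \tag{2}
$$
The first inequality follows from $|\ell'|\le\ell$. For the second, $\ell''\le1/4$ gives $0\le\ell(p-4\ell'(p))\le\ell(p)-2\ell'(p)^2$.

We pass from the population risk of the network to that of its linearization, then to the empirical risk of the linearization, and finally to $\mathcal L_S$. By (2), a bounded linearization error costs only a constant factor in the first and last steps.

## 4 Main Results

Section 4.1 bounds the training loss, Section 4.2 bounds the population risk, and Section 4.3 specializes to separable data. The proofs are in Appendices A–D.

### 4.1 Optimization Analysis

Following Li et al., we measure the quality of a reference model $\overline W$ by
$$
F_S(\overline W)=3\eta T\mathcal L_S(\overline W)+\|\overline W-W(0)\|_F^2 .
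$$

**Theorem 1.** *Suppose that (1) holds and $\eta\le4/5$. With probability at least $1-\delta$, for every $\overline W$ with $F_S(\overline W)\le R^2/4$ and every $t\le T$,*
$$
\|W(t)-\overline W\|_F^2+\eta\sum_{k=0}^{t-1}\mathcal L_S(W(k))\le F_S(\overline W).
$$

**Remark 1 (Switching gates).** The main difficulty is to bound products of initial weight matrices interleaved with the gates of a *trained* network. These gates depend on all the weights. Allen-Zhu et al. (2019) and Li et al. (2025) write each gate matrix as its initial value plus a sparse correction, and expand the product.

We instead fix the positions at which the gates differ from their initial values. A switched fair coin is still fair, so each layer still preserves the norm of a given vector up to a factor $1+O(1/L)$, except with probability $e^{-\Omega(m/L^2)}$. With at most $s$ switches per layer, there are at most $(m+1)^{sL}$ choices of positions. For our value of $s$, a union bound covers them all (Lemma 3).

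### 4.2 Generalization Analysis

The only uniform convergence statement we need concerns linear predictors.

**Lemma 1.** *Let $\xi,\xi_1,\dots,\xi_n$ be i.i.d. vectors in a Euclidean space, with $\|\xi\|\le2$. With probability at least $1-\delta$, for all $B\ge2$ and all $\|u\|\le B$,*
$$
\mathbb E_\xi\,\ell(\langle u,\xi\rangle)\lesssim\frac1n\sum_{i=1}^n\ell(\langle u,\xi_i\rangle)+\frac{B^2\log(B/\delta)}n .
$$

Applying it to the NTK features gives a risk bound for the network.

**Theorem 2.** *Suppose that (1) holds and $\eta\le4/5$. With probability at least $1-\delta$, for every $F\in[1,R^2/4]$ such that some $\overline W$ satisfies $F_S(\overline W)\le F$,*
$$
\frac1T\sum_{t=0}^{T-1}\mathcal L(W(t))\lesssim\frac F{\eta T}+\frac{F\log(2F/\delta)}n .
$$

**Remark 2 (Accuracy of the linearization).** In Li et al., the linearization error is added to a Rademacher complexity, so it must be of order $n^{-1/2}$. Their bound on this error decays as $m^{-1/6}$, which produces the factor $n^3$ in the width. Here an error of $1/5$ suffices. They ask whether their complexity estimate holds at polylogarithmic width. We do not prove that estimate, but Theorem 2 gives, at such widths, the risk bound for which it was intended.

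**Remark 3 (Fixed reference models).** Theorems 1 and 2 of Li et al. follow by taking the largest $R$ allowed by (1). Their Theorem 2 is phrased in terms of
$$
F(\overline W)=3\eta T\Big(2\mathcal L(\overline W)+\frac{7G\log(2/\delta)}{6n}\Big)+\|\overline W-W(0)\|_F^2,
$$
where $\overline W$ is independent of $S$ and its loss is bounded by $G$. For $X\in[0,1]$ we have $\mathbb Ee^X\le e^{2\mathbb EX}$. Markov's inequality therefore gives $\mathcal L_S(\overline W)\le2\mathcal L(\overline W)+G\log(2/\delta)/n$ with probability at least $1-\delta/2$, and then $F_S(\overline W)\le F(\overline W)$. With their conventions $F_S(\overline W)\ge1$ and $\eta T\asymp n$, our bound is $\widetilde O(F(\overline W)/n)$, without their factor $L^4$.

### 4.3 Optimal rates on NTK-separable data

**Assumption 3.** For a given $\gamma>0$, some $W_*$ with $\|W_*\|_F=1$ satisfies $y_i\langle W_*,\phi(x_i)\rangle\ge\gamma$ for all $i\in[n]$.

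This is a property of the sample and the initialization, and $W_*$ may depend on both.

**Theorem 3.** *Let $\lambda=\max\{1,(\log T)/\gamma\}$. Suppose that $\eta\le4/5$, $\eta T\gtrsim n$, and*
$$
m\ge4^8C_0\,L^{12}\lambda^8(\log m)^4\log(n/\delta).
$$
*Then, outside an event of probability at most $\delta$, Assumption 3 implies*
$$
\frac1T\sum_{t=0}^{T-1}\mathcal L(W(t))\lesssim\frac{\lambda^2\log(2\lambda/\delta)}n .
$$
*For $T\ge2$, this bound is $\widetilde O\big((\log T)^2/(n\gamma^2)\big)$.*

**Remark 4 (Comparison).** Theorem 3 of Li et al. assumes $\eta\le4/(5L)$, $\eta T\asymp n$ and
$$
m\gtrsim n^3L^{16}d(\log m)^5\log(nL/\delta)(\log T)^8/\gamma^8,
$$
and concludes with the bound $\widetilde O(L^6(\log T)^2/(n\gamma^2))$. Our hypotheses are weaker and our bound is smaller. The truncation of $\lambda$ at $1$ corresponds to their normalization $F_S(\overline W)\ge1$. Our factor $\log(2\lambda/\delta)$ is at most $\log(m/\delta)$, which their $\widetilde O$ also suppresses.

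## 5 Conclusion and Future Work

The optimal rate for GD on deep ReLU classifiers follows from a union bound over switched gates, one induction over the layers, and a risk bound for linear predictors. The depth enters only through the required width and the margin $\gamma$.

Two questions remain. We have not optimized the exponent in $L^{12}$, and it would be interesting to find the best one. Also, symmetric initialization makes the NTK feature vanish outside the last layer. Under independent initialization every layer contributes, and one may ask for an equally short proof in that setting.

## Appendix A. Technical Lemmas

We use the following textbook facts (Vershynin, 2018; for (F3), Davidson and Szarek, 2001).

- **(F1)** For $0<\varepsilon\le1$, the average of $m$ independent copies of a sub-exponential variable deviates from its mean by more than $\varepsilon$ with probability at most $2e^{-c\varepsilon^2m}$. Here $c>0$ depends only on the law of the variable.
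- **(F2)** If a sum of independent indicators has mean at most $\nu$, it exceeds $2\nu$ with probability at most $e^{-\nu/3}$.
- **(F3)** A $p\times q$ standard Gaussian matrix has norm greater than $\sqrt p+\sqrt q+t$ with probability at most $e^{-t^2/2}$, for $t\ge0$.
- **(F4)** The unit sphere of $\mathbb R^k$ has a $1/2$-net of at most $5^k$ points. Every linear map $P$ on $\mathbb R^k$ satisfies $\|P\|\le2\max_u\|Pu\|$, where $u$ ranges over the net.

Put $A_l=\sqrt{2/m}\,W^l(0)$. A subscript $0$, as in $h_0^l,z_0^l,\Sigma_0^l$, denotes the value at $W(0)$. By (F3), applied to each half of the matrix when $l=L$,
$$
\mathbb P(\|A_l\|>6)\le e^{-m/2},\qquad \mathbb E\|A_l\|^2\lesssim1\qquad(2\le l\le L). \tag{3}
$$
Paired neurons in the last layer have equal rows, equal gates and opposite output weights. Hence, as Li et al. also observe,
$$
a^\top\Sigma_0^LA_L=0,\qquad f_{W(0)}(x)=0. \tag{4}
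$$

Set
$$
Q=L^3R^2\log m,\qquad s=\frac{c_0m}{Q},\qquad \tau=\frac{s}{4m^{3/2}} .
$$
We first choose the absolute constant $c_0$ small, and then choose $C_0$ large. No other constant depends on these two. Condition (1) reads $m\ge C_0Q^4\log(n/\delta)$. It therefore ensures that $2R^2\le s\le m$, and that
$$
s\ \text{ exceeds any prescribed constant multiple of }\ L+\log m+\log(n/\delta). \tag{5}
$$

### A.1 Properties of the Initialization

To *switch* a gate is to replace its value $\beta$ by $1-\beta$.

**Lemma 2.** *Let $A$ have $m$ rows and independent $N(0,2/m)$ entries. Fix vectors $h\ne0$ and $v$, and a set $I\subseteq[m]$. Let $D$ be $\operatorname{diag}(\mathbb I\{(Ah)_r\ge0\})$ with the gates in $I$ switched. There is an absolute constant $c>0$ such that, for $0<\varepsilon\le1$,*
$$
\mathbb P\big(\big|\|DAv\|-\|v\|\big|>\varepsilon\|v\|\big)\le2e^{-c\varepsilon^2m}.
$$

*Proof.* We may assume $\|v\|=1$. Negating row $r$ of $A$ preserves its law, leaves $(Av)_r^2$ unchanged, and almost surely switches $D_{rr}$. So $D_{rr}$ is a fair coin independent of $(Av)_r^2$, whether or not $r\in I$.

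The rows are independent, so $\|DAv\|^2$ has the law of $\frac1m\sum_r2\beta_rg_r^2$, with independent fair coins $\beta_r\in\{0,1\}$ and standard Gaussians $g_r$. The summands are sub-exponential with mean $1$. Now apply (F1) and the inequality $|t-1|\le|t^2-1|$ for $t\ge0$. ∎

Given the initialization, call an input $x$ **regular** if it has the following three properties. Here $C_1\ge1$ is an absolute constant fixed in the next proof.

- **(a)** $\|h_0^l\|\le1.05$ for $0\le l<L$.
- **(b)** $\|A_lD_{l-1}A_{l-1}\cdots A_{k+1}D_k\|\le C_1L$ whenever $1\le k<l\le L$ and each $D_j$ is obtained from $\Sigma_0^j$ by switching at most $s$ gates.
- **(c)** For each $l\in[L]$, at most $s/2$ coordinates of $z_0^l$ lie in $[-\tau,\tau]$.

**Lemma 3.** *Under (1), each fixed input is regular with probability at least $1-e^{-s/25}$.*

*Proof.* Take $\varepsilon=1/(25L)$ and write the bound of Lemma 2 as $2e^{-\mu}$, so that $\mu\asymp m/L^2$. Split $[m]$ into $O(L^2)$ blocks of size at most $\mu/8$. For each block, take a net as in (F4) of the unit vectors supported on that block. The union $\mathcal N$ of these nets has at most $m5^{\mu/8}\le me^{\mu/4}$ points.

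A *pattern* is a tuple $(I_1,\dots,I_{L-1})$ of subsets of $[m]$, each of size at most $s$. Given a pattern, let $D_j$ be $\Sigma_0^j$ with the gates in $I_j$ switched. For small $c_0$, the number of patterns is at most
$$
(m+1)^{sL}\le e^{2c_0m/L^2}\le e^{\mu/4}.
$$

For each $1\le j<L$, condition on $A_1,\dots,A_{j-1}$. If $h_0^{j-1}\ne0$, apply Lemma 2 with $A=A_j$ and $h=h_0^{j-1}$ to the following choices:

- $I=\emptyset$ and $v=h_0^{j-1}$;
- $I=I_j$ and $v=D_{j-1}A_{j-1}\cdots D_{k+1}A_{k+1}u$, for every pattern, every $1\le k<j$ and every $u\in\mathcal N$.

An empty product is the identity. Each of these vectors $v$ depends only on $A_1,\dots,A_{j-1}$, so the lemma applies. By a union bound, the probability that some application fails is at most $2L^2me^{-\mu/2}$.

Suppose that none fails. Since $(1-\varepsilon)^L\ge0.96$ and $(1+\varepsilon)^L\le1.05$, induction gives $0.96\le\|h_0^j\|\le1.05$ for all $j<L$. This proves (a) and shows that none of these vectors vanishes.

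Likewise, every product $P=D_{l-1}A_{l-1}\cdots D_{k+1}A_{k+1}$ satisfies $\|Pu\|\le1.05$ for all $u\in\mathcal N$. By (F4), $P$ has norm at most $2.1$ on each block. Cauchy–Schwarz over the $O(L^2)$ blocks gives $\|P\|\lesssim L$. The matrix in (b) is $A_lPD_k$, so (3) yields (b) outside a further event of probability at most $Le^{-m/2}$.

For (c), condition on the layers before $l$ and suppose that $\|h_0^{l-1}\|\ge0.96$. Each coordinate of $z_0^l$ is a centered Gaussian of variance at least $1/m$. It therefore lies in $[-\tau,\tau]$ with probability at most $\tau\sqrt m=s/(4m)$. By (F2), applied to the first $m/2$ coordinates when $l=L$, property (c) fails at layer $l$ with probability at most $e^{-s/24}$.

Since $s\le\mu$ and $s\le m$, the total failure probability is at most $4L^2me^{-s/24}$. By (5), this is at most $e^{-s/25}$. ∎

### A.2 Properties of Perturbation Terms

The next lemma is deterministic.

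**Lemma 4.** *Suppose that (1) holds and $x$ is regular. Then, for all $W,W'\in\mathcal B$,*
$$
\|\phi(x)\|_F\le\frac32,\qquad \|\nabla f_W(x)-\phi(x)\|_F\le\frac1{20R}, \tag{6}
$$
$$
\big|f_{W'}(x)-f_W(x)-\langle\nabla f_W(x),W'-W\rangle\big|\le\frac15 . \tag{7}
$$

*Proof.* Let $W=W(0)+U\in\mathcal B$ and $\|V\|_F\le1$. A dot denotes the chain-rule derivative at $W$ in direction $V$. Thus $\dot h^0=0$,
$$
\dot z^l=A_l\dot h^{l-1}+b^l,\qquad \dot h^l=\Sigma^l\dot z^l,\qquad b^l:=\sqrt{2/m}\,\big(U^l\dot h^{l-1}+V^lh^{l-1}\big), \tag{8}
$$
and $\langle\nabla f_W(x),V\rangle=a^\top\dot h^L$.

These derivatives may be integrated along segments. Indeed, all quantities are Lipschitz on a segment. Moreover, a Lipschitz function $\zeta$ satisfies $(\sigma\circ\zeta)'=\mathbb I\{\zeta\ge0\}\zeta'$ almost everywhere, because $\zeta'=0$ almost everywhere on $\{\zeta=0\}$.

Put $\kappa=2C_1L\sqrt{L/m}$. We have $(\kappa R)^2\le4C_1^2Q/m=4C_1^2c_0/s$ and $\tau^2s/2=c_0^3/(32Q^3)$. Taking $c_0$ small and then $C_0$ large gives
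$$
\kappa R\le\frac1{80\sqrt s},\qquad (\kappa R)^2\le\frac{\tau^2s}2 . \tag{9}
$$
We prove by induction on $l$ that, for all such $W$ and $V$,
$$
\|\dot z^l\|\le\kappa,\qquad \|z^l-z_0^l\|\le\kappa R,\qquad \Sigma^l\text{ and }\Sigma_0^l\text{ differ in at most }s\text{ gates}. \tag{10}
$$

Suppose that (10) holds for all earlier layers. Then $\|\dot h^{k-1}\|\le\kappa$ and $\|h^{k-1}-h_0^{k-1}\|\le\kappa R$ for every $k\le l$; both are trivial for $k=1$. By (a), Cauchy–Schwarz and (9),
$$
\sum_{k\le l}\|b^k\|\le\sqrt{\frac2m}\sum_{k\le l}\Big(\kappa\|U^k\|_F+(1.05+\kappa R)\|V^k\|_F\Big)\le\sqrt{\frac{2L}m}\,(1.05+2\kappa R)\le2\sqrt{\frac Lm}.
$$
Unrolling (8) gives
$$
\dot z^l=b^l+\sum_{k<l}A_l\Sigma^{l-1}A_{l-1}\cdots A_{k+1}\Sigma^k\,b^k .
$$
Only gates of earlier layers occur here, so (b) yields $\|\dot z^l\|\le C_1L\cdot2\sqrt{L/m}=\kappa$. This holds throughout $\mathcal B$. Integrating from $W(0)$ to $W$ therefore gives $\|z^l-z_0^l\|\le\kappa R$.

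If gate $r$ has switched, then either $|z^l_{0,r}|\le\tau$ or $|z_r^l-z_{0,r}^l|>\tau$. By (c) and (9), the number of switched gates is at most $s/2+(\kappa R/\tau)^2\le s$. This completes the induction.

By (4) and (8),
$$
\langle\nabla f_W(x),V\rangle=a^\top(\Sigma^L-\Sigma_0^L)\dot z^L+\sqrt{2/m}\;a^\top\Sigma_0^L\big(U^L\dot h^{L-1}+V^Lh^{L-1}\big).
$$
At $W=W(0)$, this reads $\langle\phi(x),V\rangle=\sqrt{2/m}\,a^\top\Sigma_0^LV^Lh_0^{L-1}$, which is at most $1.05\sqrt2<3/2$ in absolute value. Subtracting the two identities and using (10), $R\le\sqrt s$ and (9), we get
$$
|\langle\nabla f_W(x)-\phi(x),V\rangle|\le\kappa\sqrt s+2\sqrt2\,\kappa R\le4\kappa\sqrt s\le\frac1{20R}.
$$
This proves (6). Any two gradients in $\mathcal B$ thus differ by at most $1/(10R)$. Integrating along the segment from $W$ to $W'$, whose length is at most $2R$, proves (7). ∎

In particular, (4) and (7) show that every regular input satisfies
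$$
\big|f_W(x)-\langle W-W(0),\phi(x)\rangle\big|\le\tfrac15\qquad\text{for all }W\in\mathcal B. \tag{11}
$$

## Appendix B. Proofs for Optimization

**Proof of Theorem 1.** Let $E_1$ be the event that $x_1,\dots,x_n$ are all regular. By Lemma 3 and (5), its probability is at least $1-ne^{-s/25}\ge1-\delta/3$. We work on $E_1$.

Let $W,\overline W\in\mathcal B$, and put $p_i=y_if_W(x_i)$ and $q_i=y_i\langle\nabla f_W(x_i),\overline W-W\rangle$. Convexity of $\ell$, followed by (7) and (2), gives
$$
\ell(p_i)+\ell'(p_i)q_i\le\ell(p_i+q_i)\le e^{1/5}\ell(y_if_{\overline W}(x_i)).
$$
Averaging over $i$, we obtain
$$
\langle\nabla\mathcal L_S(W),\overline W-W\rangle\le\tfrac32\mathcal L_S(\overline W)-\mathcal L_S(W).
$$
By (6), $\|\nabla f_W(x_i)\|_F^2\le1.55^2<5/2$. Hence (2) gives
$$
\|\nabla\mathcal L_S(W)\|_F^2\le\frac5{2n}\sum_{i=1}^n\ell'(p_i)^2\le\frac54\mathcal L_S(W).
$$
Expanding the square and using $\eta\le4/5$, we conclude that
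$$
\|W-\eta\nabla\mathcal L_S(W)-\overline W\|_F^2\le\|W-\overline W\|_F^2-\eta\mathcal L_S(W)+3\eta\mathcal L_S(\overline W). \tag{12}
$$

Now let $F_S(\overline W)\le R^2/4$, so that $\overline W\in\mathcal B$. If $t\le T$ and $W(0),\dots,W(t-1)\in\mathcal B$, then summing (12) gives the claimed inequality at time $t$. That inequality implies
$$
\|W(t)-W(0)\|_F\le2\sqrt{F_S(\overline W)}\le R. \tag{13}
$$
So $W(t)\in\mathcal B$, and the theorem follows by induction. ∎

## Appendix C. Proofs for Generalization

**Proof of Lemma 1.** Let $\psi(p)=\min\{1,e^{-p}\}$, let $g$ be an independent standard Gaussian vector, and put $K=\lceil2B\rceil$. For $k\ge1$, define the bounded losses
$$
\ell_k(u,\xi)=\mathbb E_g\,\psi\Big(k+\big\langle u+\tfrac{\sqrt k}2g,\ \xi\big\rangle\Big).
$$

We first compare their sum with $\ell(p)$, where $p=\langle u,\xi\rangle\ge-K$. The noise $\frac{\sqrt k}2\langle g,\xi\rangle$ is a centered Gaussian of variance at most $k$. It is nonpositive with probability at least $1/2$, and its exponential moment is at most $e^{k/2}$. Therefore
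$$
\tfrac12\psi(p+k)\le\ell_k(u,\xi)\le\psi(p+k/2).
$$
The function $\psi$ is nonincreasing and satisfies $|\ell'|\le\psi\le2|\ell'|$. Also $\psi(p)\le e\,\psi(p+1)$ and $\int_{p+K}^\infty\psi=\psi(p+K)$. Consequently,
$$
\ell(p)\le\int_p^\infty\psi\le\sum_{k=0}^K\psi(p+k)\le4\sum_{k=1}^K\psi(p+k),\qquad \sum_{k\ge1}\psi(p+k/2)\le2\int_p^\infty\psi\le4\ell(p).
$$
Together these give
$$
\tfrac18\,\ell(\langle u,\xi\rangle)\le\sum_{k=1}^K\ell_k(u,\xi)\le4\,\ell(\langle u,\xi\rangle). \tag{14}
$$

We next bound each $\ell_k$ uniformly in $u$. For a fixed vector $v$, let
$$
\Delta_k(v)=\frac n2\,\mathbb E_\xi\,\psi(k+\langle v,\xi\rangle)-\sum_{i=1}^n\psi(k+\langle v,\xi_i\rangle).
$$
Any random variable $X\in[0,1]$ satisfies $\mathbb Ee^{-X}\le1-\mathbb EX/2\le e^{-\mathbb EX/2}$. So $e^{\Delta_k(v)}$ has expectation at most $1$ over the sample. By Fubini's theorem, Markov's inequality and a union bound, with probability at least $1-\delta$,
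$$
\mathbb E_g\exp\Delta_k\big(\tfrac{\sqrt k}2g\big)\le\frac{k(k+1)}\delta\qquad\text{for all }k\ge1 .
$$
This event does not involve $u$ or $B$. Shifting $g$ by $2u/\sqrt k$ rewrites the left side as
$$
\mathbb E_g\exp\Big(\Delta_k\big(u+\tfrac{\sqrt k}2g\big)-\frac{2\langle g,u\rangle}{\sqrt k}-\frac{2\|u\|^2}k\Big).
$$
Jensen's inequality now yields
$$
\frac n2\,\mathbb E_\xi\,\ell_k(u,\xi)\le\sum_{i=1}^n\ell_k(u,\xi_i)+\frac{2B^2}k+\log\frac{k(k+1)}\delta .
$$
Sum over $k\le K$ and apply (14). The last two terms contribute $O(B^2\log(B/\delta))$. ∎

**Proof of Theorem 2.** Irregular test inputs are so rare that a crude bound handles them. For $W\in\mathcal B$, we have $\sqrt{2/m}\,\|W^l-W^l(0)\|\le1$ for all $l$. Hence
$$
\ell(yf_W(x))\le1+|f_W(x)|\le M(x):=2\sqrt m\,(1+\|A_1x\|)\prod_{l=2}^L(1+\|A_l\|).
$$
For fixed $x$, the factors are independent and $\mathbb E\|A_1x\|^2=2$. So (3) gives $\mathbb EM(x)^2\le mC^L$ for an absolute constant $C$.

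Let $J=\mathbb E_x[M(x)\,\mathbb I\{x\text{ is not regular}\}]$, which is a function of the initialization. Fubini's theorem, Cauchy–Schwarz, Lemma 3 and (5) give
$$
\mathbb EJ\le\big(mC^Le^{-s/25}\big)^{1/2}\le\frac\delta{3n}.
$$
Thus the event $E_2=\{J\le1/n\}$ has probability at least $1-\delta/3$.

Conditionally on the initialization, apply Lemma 1 with failure probability $\delta/3$ to
$$
\xi=y\,\phi(x)\,\mathbb I\{x\text{ is regular}\}.
$$
This vector has norm at most $3/2$ by (6). Call the resulting event $E_3$. We work on $E_1\cap E_2\cap E_3$, which has probability at least $1-\delta$.

Fix $t<T$ and let $u=W(t)-W(0)$. By (13), $\|u\|_F\le B:=2\sqrt F\le R$. Using (11) and (2) in the first and last steps, and Lemma 1 in the middle step, we obtain
$$
\begin{aligned}
\mathcal L(W(t))&\le e^{1/5}\,\mathbb E_\xi\,\ell(\langle u,\xi\rangle)+\frac1n\\
&\lesssim\frac1n\sum_{i=1}^n\ell(\langle u,\xi_i\rangle)+\frac{F\log(2F/\delta)}n\\
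&\le e^{1/5}\mathcal L_S(W(t))+\frac{F\log(2F/\delta)}n .
\end{aligned}
$$
Now average over $t$. On $E_1$, the proof of Theorem 1 gives $\sum_{t<T}\mathcal L_S(W(t))\le F/\eta$, and the result follows. ∎

## Appendix D. Proofs on NTK separability

**Proof of Theorem 3.** Take $R=4\lambda$, so that (1) holds, and work on the event $E_1\cap E_2\cap E_3$ above. Suppose that Assumption 3 holds, and let $\overline W=W(0)+\lambda W_*\in\mathcal B$. By (11),
$$
y_if_{\overline W}(x_i)\ge\lambda\gamma-\tfrac15\ge\log T-\tfrac15\qquad\text{for all }i\in[n].
$$
Since $\ell(p)\le e^{-p}$, we get $\mathcal L_S(\overline W)\le e^{1/5}/T$. Therefore
$$
F_S(\overline W)\le3\eta e^{1/5}+\lambda^2\le3+\lambda^2\le4\lambda^2=R^2/4 .
$$
Theorem 2 holds for all reference models simultaneously, so it applies even though $\overline W$ may depend on the sample. With $F=4\lambda^2$ and $\eta T\gtrsim n$, it gives
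$$
\frac1T\sum_{t=0}^{T-1}\mathcal L(W(t))\lesssim\frac{\lambda^2\log(2\lambda/\delta)}n .
$$
Finally, Assumption 3 and (6) imply $\gamma\le\|\phi(x_1)\|_F\le3/2$. Hence $\lambda\lesssim(\log T)/\gamma$ for $T\ge2$, which proves the last assertion. ∎
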